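\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\bz}{\mathbf z}
\newcommand{\bh}{\mathbf h}
\newcommand{\by}{\mathbf y}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A spin glass with Mattis interaction:\\ the variational principle at the scale of the fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pressure of the Sherrington--Kirkpatrick model with Mattis interaction, which describes a mismatched spiked Wigner model, converges to a variational formula. We prove that the maximizer of this formula is always unique up to sign, and that $\sqrt N$ times the difference between the random pressure and the formula converges to a centered Gaussian law with an explicit variance. This holds at every temperature, with or without replica symmetry breaking, for every signal law with a finite second moment. The variance is positive exactly in the magnetized phase. In the whole interior of the unmagnetized phase we show that the Mattis term changes the logarithm of the partition function only by a tight random variable.
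\end{abstract}

\section{Introduction}

A receiver who observes a rank-one matrix through Gaussian noise, and decodes it with an Ising prior, works with the Gibbs measure of a Sherrington--Kirkpatrick (SK) model with Mattis interaction. If the prior is wrong, replica symmetry may be broken. Camilli, Contucci and Mingione \cite{CCM} proved that, for signals with a finite fourth moment, the pressure $p_N$ converges in $L^2$ to a supremum $p$ of Parisi formulas. The constant signal had been treated by W.-K.~Chen \cite{Chen14}. Extensions to general priors and interactions, with large deviation principles, are due to Guionnet, Ko, Krzakala and Zdeborov\'a \cite{GKKZ} and to H.-B.~Chen and Issa \cite{CI}. These are all statements about the leading order.

For the SK model in a field, Gaussian fluctuations were proved by Guerra and Toninelli \cite{GT} at high temperature, and by Chen, Dey and Panchenko \cite{CDP} at all temperatures. The closest work to ours is that of Dey and Kang \cite{DK} on the constant signal. They prove a central limit theorem in the magnetized phase, also for mixed even $p$-spin models, assuming that the maximizer is unique up to sign. As in \cite{CDP}, the centering is the finite-size mean $\E p_N$, so the size of $p_N-p$ remains undetermined. In the unmagnetized phase they compare the model with the SK model when the ferromagnetic coupling is less than $1$. At low temperature that phase extends further, up to a coupling equal to the inverse temperature \cite{Pei}.

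Here we find the limit law of $\sqrt N(p_N-p)$ itself, for every signal law with a finite second moment and with no hypothesis on the maximizers. We also extend the comparison with the SK model up to the phase boundary.

The main task is to prove the variational principle with an error $o(N^{-1/2})$. We build on several recent ideas. Aronow and Lopatto \cite{AL1} obtained a quantitative Parisi formula at zero field by applying the Brascamp--Lieb inequality conditionally on a sampled configuration. They also use fractional moments and the convexity theorem of \cite{Chen23}. Boursier and Mourrat \cite{BM} adapted the conditioning to external fields by fixing the magnetization. Concavity of the finite-size pressure in the variances is proved in \cite{CHI}; see \cite{EA} for the conditioning on two replicas. To pass below $N^{-1/2}$, we interpolate along the minimizers of a Hopf--Lax problem. Minimality forces near-equality in the Brascamp--Lieb inequality, and we show that near-equality forces the overlap to concentrate.

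Section 2 states the results and Section 3 translates them to the inference problem. The proofs are in Section 4. Section 5 locates the fluctuation regimes in the phase diagram, and Section 6 lists what remains open.

\section{Definitions and Main Results}

Let $\bz=(z_{ij})_{i,j\le N}$ be i.i.d.\ standard Gaussians, and let $\xi_1,\xi_2,\dots$ be i.i.d.\ with law $P_\xi$, independent of $\bz$. For $\sigma\in\{\pm1\}^N$ put
\[
K(\sigma)=\sqrt{\frac{\mu}{2N}}\sum_{i,j=1}^Nz_{ij}\sigma_i\sigma_j,\qquad m_N(\sigma)=\frac1N\sum_{i=1}^N\xi_i\sigma_i,
\]
\[
Z_N=\sum_\sigma\exp\Big(K(\sigma)+\frac{N\nu}2m_N(\sigma)^2+N\lambda m_N(\sigma)\Big),\qquad p_N=\frac1N\log Z_N .
\]
We assume that both interactions are present: $\mu,\nu>0$ and $a:=\E\xi_1^2>0$. A global spin flip allows us to take $\lambda\ge0$.

Let $\mathcal M$ be the set of probability measures on $[0,1]$. Write $\chi(s)=\chi([0,s])$ and $\|\chi-\tilde\chi\|=\int_0^1|\chi(s)-\tilde\chi(s)|ds$. With primes denoting $y$-derivatives, let $\Phi_\chi$ solve the Parisi equation
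\[
\partial_s\Phi_\chi+\frac\mu2\big(\Phi_\chi''+\chi(s)(\Phi_\chi')^2\big)=0,\qquad\Phi_\chi(1,y)=\log2\cosh y .
\]
For a law $\rho$ on $\R$ with a finite second moment, set
\[
L(\chi,x;\rho)=-\frac{\nu x^2}2+\int\Phi_\chi\big(0,(\nu x+\lambda)\xi\big)\rho(d\xi)-\frac\mu2\int_0^1s\chi(s)\,ds,
\]
\[
\varphi(x;\rho)=\min_{\chi\in\mathcal M}L(\chi,x;\rho),\qquad p(\rho)=\sup_{x\in\R}\varphi(x;\rho),\qquad p=p(P_\xi).
\]
Theorem 1 of \cite{CCM} says that $p_N\to p$ in $L^2$ when $\E\xi_1^4<\infty$. Below, $g$ denotes an independent standard Gaussian.

\begin{theorem}[Variational solution to second order]\label{main}
Assume $\E\xi_1^2<\infty$.
\begin{enumerate}
\item[(i)] $L(\cdot,\cdot;P_\xi)$ has a unique saddle point $(\bar\chi,\bar x)$ in $\mathcal M\times[0,\infty)$. The set of maximizers of $\varphi(\cdot;P_\xi)$ is $\{\bar x\}$ if $\lambda>0$, and $\{\bar x,-\bar x\}$ if $\lambda=0$.
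\item[(ii)] Let $\bar h=\nu\bar x+\lambda$ and $q_*=\min\operatorname{supp}\bar\chi$. Then $\sqrt N(p_N-p)$ converges in law to $\mathcal N(0,\varsigma^2)$, where
\[
\varsigma^2=\Var\Phi_{\bar\chi}\big(q_*,\bar h\xi_1+\sqrt{\mu q_*}\,g\big)-\frac{\mu q_*^2}2 .
\]
Moreover, $\varsigma>0$ if and only if $\bar h>0$.
\item[(iii)] If $\E\xi_1^4<\infty$, then $N\E(p_N-p)^2\to\varsigma^2$ and $\E p_N=p+o(N^{-1/2})$.
\end{enumerate}
\end{theorem}

We deduce this from an estimate for each fixed signal. For $B\ge1$, let $\mathcal R_B$ be the set of laws with $\int\xi^2d\rho\le B^2$ and $\rho(1/B\le|\xi|\le B)\ge1/B$. For such a law, define $\bar\chi,\bar x,\bar h,q_*$ as above, and put
\[
A(\rho)=\frac12\int\Var_g\Phi_{\bar\chi}\big(q_*,\bar h\xi+\sqrt{\mu q_*}\,g\big)\rho(d\xi)-\frac{\mu q_*^2}4 .
\]
Let $\rho_N=\frac1N\sum_{i\le N}\delta_{\xi_i}$ and $\varepsilon_N=N^{-6/11}\log^2N$.

\begin{theorem}[Fixed signal]\label{fixed}
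There is $C=C(\mu,\nu,\lambda,B)$ such that, for $N\ge C$, every $\xi\in\R^N$ with $\rho_N\in\mathcal R_B$, and $0\le\theta\le N^{-1/3}$,
\[
\Big|\frac1{N\theta}\log\E_\bz Z_N^\theta-p(\rho_N)-\theta A(\rho_N)\Big|\le C\big(\varepsilon_N+\theta^{4/3}\big).
\]
At $\theta=0$ the first term means $\E_\bz p_N$.
\end{theorem}

\subsection{The unmagnetized case}

We shall see in Section 5 that $\bar h=0$ exactly when $\lambda=0$ and $\nu a\le\max(1,\sqrt\mu)$. Let $Z_N^{SK}=\sum_\sigma e^{K(\sigma)}$.

\begin{theorem}\label{glass}
If $\lambda=0$ and $\nu a<\max(1,\sqrt\mu)$, the sequence $\log Z_N-\log Z_N^{SK}$ is tight.
\end{theorem}

For $\xi_i\equiv1$ and $\nu<1$ this is \cite[Proposition 1.5]{DK}. When $\mu>1$, Theorem \ref{glass} uses results from the recent preprints \cite{Lop,AL2}, which we state in Section 4.4. Theorems \ref{main} and \ref{fixed} do not depend on them.

\section{The Mismatched Inference Problem}

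Suppose that the receiver observes $y_{ij}=\sqrt{\mu/2N}\,\xi_i\xi_j+z_{ij}$ and believes the signal to be uniform on $\{\pm1\}^N$. Expanding the Gaussian densities shows that the log-likelihood ratio of this model against pure noise is
\[
\mathrm{LLR}_N=\log Z_N-N\log2-N\mu/4,\qquad\text{with }\nu=\mu,\ \lambda=0.
\]
Theorem \ref{main} therefore gives, under the true law of the data,
\[
N^{-1/2}\big(\mathrm{LLR}_N-N(p-\log2-\mu/4)\big)\longrightarrow\mathcal N(0,\varsigma^2).
\]
Both constants are computed from the saddle point. In addition, the formula for the mean square error in \cite[Section 3]{CCM} is derived assuming that $\varphi$ has at most two, symmetric, maximizers. By Theorem \ref{main}(i), this assumption always holds.

\section{Proofs}

Constants $c,C>0$ may change from line to line and depend only on $\mu,\nu,\lambda,B$. We take $N$ large. The norm of a matrix is its Hilbert--Schmidt norm.

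\subsection{Tools}

\paragraph{The Parisi equation.}
We use the following facts from \cite{AC,JT}. The function $\Phi_\chi$ is even in $y$, its $y$-derivatives of positive order are bounded and continuous, $|\Phi_\chi'|<1$ and $0<\Phi_\chi''\le1$. The map $\chi\mapsto\Phi_\chi(0,y)$ is strictly convex and $\frac\mu2$-Lipschitz. With $\mathsf B$ a Brownian motion,
\begin{equation}\label{control}
\Phi_\chi(0,y)=\max_{|u|\le1}\E\Big[\log2\cosh\Big(y+\mu\int_0^1\chi u\,ds+\sqrt\mu\,\mathsf B_1\Big)-\frac\mu2\int_0^1\chi u^2ds\Big],
\end{equation}
where $u$ is progressively measurable. In particular $\Phi_\chi(0,y)$ is jointly convex in $(\chi,y)$. Finally, $\Phi_\chi'(s,X_s)$ is a martingale along
\begin{equation}\label{sde}
dX_s=\mu\chi(s)\Phi_\chi'(s,X_s)ds+\sqrt\mu\,d\mathsf B_s,\qquad X_0=y .
\end{equation}
Put $\gamma_\chi(s,y)=\E\Phi_\chi'(s,X_s)^2$.

\begin{lemma}\label{pde}
The following hold uniformly in $\chi,\tilde\chi\in\mathcal M$.
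\begin{enumerate}
\item[(a)] $\gamma_\chi(s,y)$ is Lipschitz in $(\chi,y)$, and, uniformly in $y$,
\[
\Phi_{\tilde\chi}(0,y)-\Phi_\chi(0,y)=\frac\mu2\int_0^1(\tilde\chi-\chi)(s)\,\gamma_\chi(s,y)\,ds+O(\|\tilde\chi-\chi\|^2).
\]
\item[(b)] $v\mapsto\Phi_\chi(0,\sqrt v)$ is concave. For each $M$, its second derivative is at most $-c_M<0$ on $(0,M]$.
\item[(c)] For $y\ge0$, $\ 0\le\Phi_\chi(0,y)-y-\frac\mu2\int_0^1\chi\,ds\le Ce^{-2y}$.
\item[(d)] For each $h$ there is $y$ with $|y-h|\le2\mu$ and $\Phi_\chi'(0,y)=\Phi_{\tilde\chi}'(0,h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal L=\partial_s+\frac\mu2\partial_y^2+\mu\chi\Phi_\chi'\partial_y$.

(a) The difference $D=\Phi_{\tilde\chi}-\Phi_\chi$ vanishes at $s=1$ and satisfies
\[
\mathcal LD=-\tfrac\mu2\big[(\tilde\chi-\chi)(\Phi_{\tilde\chi}')^2+\chi(D')^2\big],\qquad
\mathcal LD'=-\mu\Phi_{\tilde\chi}''\big[\chi D'+(\tilde\chi-\chi)\Phi_{\tilde\chi}'\big].
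\]
The second equation and the Feynman--Kac formula give $|D'|\le C\|\tilde\chi-\chi\|$. The first then gives the expansion. Gronwall's lemma applied to \eqref{sde} gives the Lipschitz bound.

(b) The sign of $T=-\Phi_\chi'''$ is known (it is used in \cite{Pei}, for instance), but we need a quantitative bound. We have $\mathcal LT=-3\mu\chi\Phi_\chi''T$, $T(s,0)=0$ and $T(1,y)=2\tanh y/\cosh^2y$. So for $y>0$,
\[
T(0,y)\ge\E\big[T(1,X_1);\ X>0\text{ on }[0,1]\big].
\]
On the positive half-line the drift in \eqref{sde} lies in $[0,\mu]$. If $y+\sqrt\mu\,\mathsf B$ stays positive and ends in $[1,2]$, then $X$ stays positive and ends in $[1,2+\mu]$. By the reflection principle, $T(0,y)\ge c_My$ for $0<y\le\sqrt M$. The second derivative in (b), at $v=y^2$, equals $-\frac1{4y^3}\int_0^yrT(0,r)dr$.

(c) In \eqref{control}, take $u=1$ for the lower bound. For the upper bound use $\log2\cosh r\le r+e^{-2r}$ and $u-u^2/2\le1/2$.

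(d) The function $\Phi_\chi'(0,y)=\E\tanh X_1$ lies between the two values $\E\tanh(y\pm\mu+\sqrt\mu g)$. Hence $\Phi'_\chi(0,h-2\mu)\le\Phi'_{\tilde\chi}(0,h)\le\Phi'_\chi(0,h+2\mu)$.
\end{proof}

\begin{lemma}\label{saddle}
Theorem \ref{main}(i) holds for each $\rho\in\mathcal R_B$, with $\bar x\le B$ and
\begin{equation}\label{quartic}
L(\bar\chi,x;\rho)\le p(\rho)-c(x-\bar x)^4\qquad(0\le x\le B).
\end{equation}
The number $A(\rho)$ is the derivative of $L(\cdot,\bar x;\rho)$ at $\bar\chi$ in the direction $\delta_0-\bar\chi$. It is positive if $\bar h>0$ and zero if $\bar h=0$. The triple $(\bar\chi,\bar x,A)$ is continuous on $\mathcal R_B$ for the Wasserstein distance $W_1$.
\end{lemma}

\begin{proof}
For $x<0$ we have $L(\chi,x)\le L(\chi,-x)$, strictly if $\lambda>0$ and with equality if $\lambda=0$. Also $\partial_xL<0$ for $x>B$. On $[0,B]$ use the variable $v=(\nu x+\lambda)^2$. The term $-\nu x^2/2=-(\sqrt v-\lambda)^2/2\nu$ is concave in $v$. By Lemma \ref{pde}(b), $L$ is strongly concave in $v$, uniformly in $\chi$ and $\rho\in\mathcal R_B$. It is strictly convex in $\chi$. The minimax theorem gives a unique saddle point, and $|v-\bar v|\ge\nu^2(x-\bar x)^2$ gives \eqref{quartic}. Since $\varphi\le L(\bar\chi,\cdot)$, the maximizers are as claimed.

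Let $\Gamma(s)=\int\gamma_{\bar\chi}(s,\bar h\xi)\rho(d\xi)$ and $\mathcal J(t)=\int_0^t(\Gamma(s)-s)ds$. By Lemma \ref{pde}(a), the derivative in the direction $\chi-\bar\chi$ is
\begin{equation}\label{direction}
\frac\mu2\int_0^1(\chi-\bar\chi)(s)(\Gamma(s)-s)\,ds=\frac\mu2\Big(\int\mathcal J\,d\bar\chi-\int\mathcal J\,d\chi\Big).
\end{equation}
This is nonnegative for every $\chi$, so $\bar\chi$ is supported on the maximizers of $\mathcal J$. As $\Gamma(0)\ge0$ and $\Gamma(1)<1$, we get $\Gamma(s)=s$ on the support. For $\chi=\delta_0$, \eqref{direction} equals $\frac\mu2\mathcal J(q_*)=\frac\mu2\max\mathcal J\ge0$. On $[0,q_*)$ the Parisi equation is a backward heat equation, so It\^o's isometry identifies this number with $A(\rho)$.

If $\bar h>0$, then $\Gamma(0)>0$ and $\max\mathcal J>0$. If $\bar h=0$, then $\Gamma(0)=0$. On $[0,q_*]$ the process $\Phi''_{\bar\chi}(s,X_s)$ is a martingale, so $\frac d{ds}\Gamma=\mu\E\Phi''_{\bar\chi}(s,X_s)^2$ is nondecreasing. Hence $\Gamma(s)\le s$ there and $A=0$.

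Convergence in $W_1$ implies uniform convergence of $L$ on the compact set $\mathcal M\times[0,B]$. So the unique saddle points converge, and $A$ converges by \eqref{direction} and Lemma \ref{pde}(a).
\end{proof}

\paragraph{The interpolating system.}
Fix a nonzero weight $W\ge0$ on $\{\pm1\}^N$ and numbers $0<\zeta_0<\dots<\zeta_{k+1}=1$. Put $w_j=\zeta_{j+1}-\zeta_j$. Let $t\in[0,1]$, and let $q$ lie in the cone $\mathcal Q=\{0\le q_0\le\dots\le q_k\}$, with $q_{-1}=0$. For independent standard Gaussian vectors $g_j\in\R^N$, set $\by_j=\sum_{l\le j}\sqrt{q_l-q_{l-1}}\,g_l$. Define functions $Y_j=Y_j(\bz,\by_j)$ and a number $Y_{-1}$ by
\[
Y_k=\log\sum_\sigma W(\sigma)e^{\sqrt tK(\sigma)+\by_k\cdot\sigma}-\frac{Nq_k}2,\qquad Y_{j-1}=\frac1{\zeta_j}\log\E_{g_j}e^{\zeta_jY_j},
\]
where for $j=0$ the expectation also includes $\bz$. By H\"older's inequality each $Y_j$ is convex. Put
\[
F(t,q)=\frac{Y_{-1}}N+\frac{\mu(1-t)}4 .
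\]
Let $\mathbf P$ be the probability law of $(\bz,g_0,\dots,g_k,\sigma)$ whose density, relative to Gaussian measure times counting measure, is proportional to
\begin{equation}\label{density}
W(\sigma)\exp\Big(\sqrt tK(\sigma)+\by_k\cdot\sigma-\sum_{j=0}^kw_jY_j\Big).
\end{equation}
Equivalently, step $j$ is tilted by $e^{\zeta_j(Y_j-Y_{j-1})}$, and then $\sigma$ is drawn from the Gibbs measure of $Y_k$. Write $\bE_j$ for conditional expectation given $(\bz,g_0,\dots,g_j)$, and $\bE_{-1}=\bE$. Define $M_{k+1}=\sigma$ and
\[
M_j=\bE_j\sigma,\quad\Delta_j=M_j-M_{j-1},\quad\Sigma_j=\bE_j\sigma\sigma^T-M_jM_j^T,\quad U_j=|M_j|^2,\quad r_j=\bE U_j/N .
\]
Then $0\le r_0\le\dots\le r_k\le1$. Differentiating the recursion gives
\begin{equation}\label{hess}
\nabla_\by Y_j=M_j,\qquad C_j:=\nabla^2_\by Y_j=\sum_{l=j+1}^{k+1}\zeta_l\,\bE_j\Delta_l\Delta_l^T\succeq\zeta_{j+1}\Sigma_j .
\end{equation}
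Gaussian integration by parts in \eqref{density} gives
\begin{equation}\label{deriv}
\partial_{q_j}F=-\frac{w_jr_j}2,\qquad\partial_tF=-\frac\mu{4N^2}\sum_jw_j\bE\|\bE_j\sigma\sigma^T\|^2=-\frac\mu4\sum_jw_j(r_j^2+V_j),
\end{equation}
where $V_j\in[0,1]$ is given by
\[
N^2V_j=\bE\|\Sigma_j\|^2+2\bE M_j^T\Sigma_jM_j+\Var U_j .
\]
These derivatives extend continuously to the boundary of $[0,1]\times\mathcal Q$.

We record three standard consequences. First, let $0\le s_0\le\dots\le s_k\le1$. Integrating \eqref{deriv} along $q=\mu(1-t)s$ and completing the square gives Guerra's bound \cite{Guerra}:
\begin{equation}\label{guerra}
F(1,0)\le F(0,\mu s)+\frac\mu4\sum_jw_js_j^2 .
\end{equation}
Second, let $W=e^{\bh\cdot\sigma}$ and $\chi=\zeta_0\delta_0+\sum_jw_j\delta_{s_j}$. By the Cole--Hopf transformation,
\begin{equation}\label{onebody}
F(0,\mu s)+\frac\mu4\sum_jw_js_j^2=\mathcal P(\chi,\bh):=\frac1N\sum_i\Phi_\chi(0,h_i)-\frac\mu2\int_0^1r\chi(r)\,dr .
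\end{equation}
In this case the sites are independent under $\mathbf P$ and $\bE\sigma_i=\Phi_\chi'(0,h_i)$. By Girsanov's theorem, $h_i+(\by_j)_i$ has the law of $X_{s_j}$ in \eqref{sde} with $X_0=h_i$.

Third, if $\tilde Y_j$ comes from another weight, then $\tilde Y_{j-1}-Y_{j-1}=\zeta_j^{-1}\log\bE_{j-1}e^{\zeta_j(\tilde Y_j-Y_j)}$. Jensen's inequality gives, for $\eta\ge\zeta_j$,
\begin{equation}\label{compare}
\bE(\tilde Y_j-Y_j)\le\tilde Y_{-1}-Y_{-1}\le\frac1\eta\log\bE e^{\eta(\tilde Y_j-Y_j)} .
\end{equation}

\paragraph{Variance inequalities.}
The second part of the next lemma says that near-equality in the Brascamp--Lieb inequality forces a small variance.

\begin{lemma}\label{BL}
Let $\pi(d\omega)\propto\exp(-|\omega|^2/2-\sum_lH_l(\omega)+b\cdot\omega)d\omega$, where the $H_l$ are smooth and convex, with bounded derivatives of every positive order.
\begin{enumerate}
\item[(a)] If $f$ is Lipschitz and $\nabla f=u+\sum_l\nabla^2H_l\,u_l$ for vector fields $u,u_l$, then
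\[
\Var_\pi f\le\E_\pi\Big[|u|^2+\sum_lu_l^T\nabla^2H_l\,u_l\Big].
\]
\item[(b)] Let $H$ be one of the $H_l$, with $|\nabla H|\le R$. For a fixed vector $v$, put $f=v\cdot\nabla H$ and $d=\E_\pi v^T\nabla^2H\,v-\Var_\pi f$. Then $\Var_\pi f\le2(1+R^2)d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Brascamp--Lieb inequality \cite{BL} bounds $\Var_\pi f$ by $\E_\pi\nabla f^T(I+\sum_l\nabla^2H_l)^{-1}\nabla f$. Part (a) follows by Cauchy--Schwarz.

For (b), let $\mathcal G$ be the Langevin generator of $\pi$ and $Q=\nabla^2H$. The functions $\mathcal G\psi$, $\psi\in C_c^\infty$, are dense among the centered functions in $L^2(\pi)$ \cite{CFM}. Given $\eta>0$, choose $\psi$ with $\E_\pi(f-\E_\pi f+\mathcal G\psi)^2\le\eta$. Expand the square, integrate by parts using $\nabla f=Qv$, and apply Bochner's identity to $\E_\pi(\mathcal G\psi)^2$. This gives
\[
\E_\pi\big[(v-\nabla\psi)^TQ(v-\nabla\psi)+|\nabla\psi|^2+\|\nabla^2\psi\|^2\big]\le d+\eta .
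\]
Write $f=(v-\nabla\psi)\cdot\nabla H+\nabla\psi\cdot\nabla H$. The first summand has gradient $Q(v-\nabla\psi)-\nabla^2\psi\,\nabla H$. By (a), its variance is at most $\E_\pi[(v-\nabla\psi)^TQ(v-\nabla\psi)+R^2\|\nabla^2\psi\|^2]$. The second summand has second moment at most $R^2\E_\pi|\nabla\psi|^2$. Hence $\Var_\pi f\le2(1+R^2)(d+\eta)$.
\end{proof}

We apply this lemma to \eqref{density} with $\sigma$ fixed and $q$ in the interior of $\mathcal Q$. There $M_j=(q_j-q_{j-1})^{-1/2}\nabla_{g_j}Y_j$, which gives the following rule. If the potential contains $\beta Y_j$ with $\beta>0$, then a summand $\psi(M_j)$ of $f$ contributes
\begin{equation}\label{rule}
\beta^{-1}\,\E_\pi\big[\nabla\psi(M_j)^TC_j\nabla\psi(M_j)\big]
\end{equation}
to the bound in (a). Contributions from different terms of the potential add up.

\subsection{A lower bound for the SK model in an arbitrary field}

In this subsection
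\[
\theta_N=N^{-3/11},\qquad k+1=\lceil N^{5/11}\rceil,\qquad w_j=w=\frac{1-\theta_N}{k+1},\qquad\zeta_j=\theta_N+jw .
\]
Thus $w\le\theta_N$, $w^2N\ge1$ and $w^3N/\theta_N\to0$.

Given a partition of the sites into blocks, a \emph{slice} $S$ is a nonempty set obtained by prescribing $\sum_{i\in I}\sigma_i$ in every block $I$. Any two points of $S$ are exchanged by a permutation that preserves the blocks. Indeed, in each block one can pair the sites where the two points read $(+,-)$ with those where they read $(-,+)$. For $W=1_S$, the law $\mathbf P$ is invariant under these permutations.

\begin{proposition}\label{overlap}
Let $W=1_S$ for a slice $S$, let $q$ be interior to $\mathcal Q$, and let $0<\tau\le1$. If $\partial_{q_j}r_j\le1/(\mu\tau)$ for all $j$, then
\[
w\sum_jV_j\le C\tau^{-1}N^{-6/11}\log N .
\]
\end{proposition}

\begin{proof}
Put $\Lambda=N/(\mu\tau)$, $\Lambda_j=\Lambda/(w\zeta_j)$, $f_j=\sigma\cdot M_j$ and
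\[
\alpha_j=\bE\tr C_j\Sigma_j,\quad b_j=\bE M_j^TC_jM_j,\quad c_j=\bE\|C_j\|^2,\quad n_j=\bE M_j^T\Sigma_jM_j,\quad v_j=\Var U_j .
\]
Then $\Var f_j=v_j+n_j$. By \eqref{hess},
\begin{equation}\label{easy}
\zeta_{j+1}\alpha_j\le c_j,\qquad\zeta_jn_j\le b_j,\qquad\zeta_j^2\,\bE\|\Sigma_j\|^2\le c_j .
\end{equation}
Permutation-invariant variables have the same conditional law given each $\sigma\in S$. So Lemma \ref{BL}, applied conditionally, bounds their unconditional variances. In particular, by \eqref{rule},
\[
e_j:=\frac{\bE\,\sigma^TC_j\sigma}w=\frac{\alpha_j+b_j}w\qquad\text{satisfies}\qquad d_j:=e_j-v_j-n_j\ge0 .
\]

\noindent\emph{Step 1: the hypothesis.} We claim that
\begin{equation}\label{one}
c_j\le\Lambda+2wb_j+\tfrac12w\zeta_jv_j .
\end{equation}
At fixed $(\bz,\by)$ we have $\partial_{q_j}Y_j=-\frac12(\tr C_j+\zeta_{j+1}U_j)$, also for $j=k$. Let $\mathcal D=\partial_{q_j}+\frac12\tr\nabla_\by^2$. Then $\mathcal DM_j=-\zeta_{j+1}C_jM_j$, and
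\[
\mathcal De^{\zeta_jY_j}=-\tfrac12w\zeta_jU_je^{\zeta_jY_j},\qquad
\mathcal D(U_je^{\zeta_jY_j})=\big(\|C_j\|^2-2wM_j^TC_jM_j-\tfrac12w\zeta_jU_j^2\big)e^{\zeta_jY_j}.
\]
The first identity gives $\partial_{q_j}Y_l=-\frac w2\bE_lU_j$ for $l<j$. The density of $(\bz,g_0,\dots,g_j)$ is $\exp(\zeta_jY_j-w\sum_{0\le l<j}Y_l-\zeta_0Y_{-1})$. Therefore
\[
N\partial_{q_j}r_j=c_j-2wb_j-\frac w2\Big(\zeta_j\bE U_j^2-w\sum_{0\le l<j}\bE(\bE_lU_j)^2-\zeta_0(\bE U_j)^2\Big).
\]
By Jensen's inequality the bracket is at most $\zeta_jv_j$. This proves \eqref{one}.

\medskip\noindent\emph{Step 2: two replicas.} We claim that
\begin{equation}\label{two}
(\zeta_j+3w)b_j\le c_j+w\alpha_j .
\end{equation}
Take two conditionally independent continuations after level $j$, and mark the second with a tilde. Given $(\sigma,\tilde\sigma)$, the Gaussian variables have a law as in Lemma \ref{BL}, with potential $(\zeta_j+2w)Y_j+w\sum_{l>j}(Y_l+\tilde Y_l)$. Consider
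\[
f=(\zeta_j+2w)(\sigma-\tilde\sigma)\cdot M_j+w\sum_{l=j+1}^k\big(\sigma\cdot\tilde M_l-\tilde\sigma\cdot M_l\big).
\]
Its conditional mean is antisymmetric in $(\sigma,\tilde\sigma)$ and permutation invariant. Since a permutation exchanges $\sigma$ and $\tilde\sigma$, this mean is zero.

In the next sums $l,l'$ run over $j+1,\dots,k+1$. Put $D_l=\bE_j\Delta_l\Delta_l^T$ and $Q=\sum_l\zeta_l^2D_l$, and recall that $\Sigma_j=\sum_lD_l$ and $C_j=\sum_l\zeta_lD_l$. Let $\Theta=\bE[\tr Q\Sigma_j+M_j^TQM_j]$. By \eqref{hess}, $w\sum_{i=j+1}^k\bE_jC_i=Q-\zeta_{j+1}C_j$. So \eqref{rule} yields
\[
\bE f^2\le2(\zeta_j+2w)\alpha_j+2\Theta-2\zeta_{j+1}(\alpha_j+b_j)=2\Theta+2w\alpha_j-2\zeta_{j+1}b_j .
\]
On the other hand, $w\sum_{i=j+1}^kM_i=(1-\zeta_{j+1})M_j+\sum_l(1-\zeta_l)\Delta_l$. Hence
\[
f=\sum_l(\zeta_l+w)M_j\cdot(\Delta_l-\tilde\Delta_l)+\sum_{l,l'}(\zeta_l-\zeta_{l'})\Delta_l\cdot\tilde\Delta_{l'} .
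\]
These terms are orthogonal, so $\bE f^2=2\Theta+4wb_j+2w^2n_j-2c_j$. Comparing the two expressions gives \eqref{two}.

\medskip\noindent\emph{Step 3: near-equality.} Insert $v_j\le e_j-d_j$ into \eqref{one}, and then use \eqref{two} and \eqref{easy}:
\[
2c_j\le2\Lambda+(\zeta_j+4w)b_j+\zeta_j\alpha_j-w\zeta_jd_j\le2\Lambda+wb_j+2c_j-w\zeta_jd_j .
\]
Thus $d_j\le2\Lambda_j+(w/\theta_N)e_j$. Also $n_j\le(w/\theta_N)e_j$ by \eqref{easy}.

As a function of the standard Gaussian variables, $Y_j$ has squared gradient at most $(\mu/2+q_j)N$. In our application $q_k\le\mu+1$, and we let the constant $C$ of this proposition depend on an upper bound for $q_k$. Lemma \ref{BL}(b) with $H=wY_j$ gives $e_j=\Var f_j+d_j\le Cw^2Nd_j$. Since $w^3N/\theta_N\to0$, we can absorb the term containing $e_j$. We obtain
\begin{equation}\label{three}
e_j\le Cw^2N\Lambda_j\le CN^2\frac w{\theta_N\tau},\qquad d_j+n_j\le C\Lambda_j .
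\end{equation}

\noindent\emph{Step 4: neighboring levels.} Let $\psi$ be a $1$-Lipschitz function of $U_j$, and let $l\ne j$. By \eqref{rule}, $\Var(f_l+u\psi)\le e_l+4u^2e_j$ for all real $u$. Hence $2u\Cov(f_l,\psi)\le d_l+4u^2e_j$, and
\[
|\Cov(f_l,\psi)|\le2\sqrt{d_le_j}.
\]
For $0<j<k$ take $\psi_+=(U_j-Nr_{j+1})_+$ and $\psi_-=(Nr_{j-1}-U_j)_+$. We have $\bE f_l=Nr_l$ and
\[
\bE_jf_{j-1}+M_{j-1}\cdot\Delta_j\le U_j\le\bE_jf_{j+1},\qquad\bE(M_{j-1}\cdot\Delta_j)^2\le n_{j-1}.
\]
Multiplying these inequalities for $U_j$ by $\psi_\pm$ gives
\[
\bE\psi_+^2\le\Cov(f_{j+1},\psi_+),\qquad\bE\psi_-^2\le-\Cov(f_{j-1},\psi_-)+\tfrac12\bE\psi_-^2+\tfrac12n_{j-1}.
\]
Put $\delta_j=r_{j+1}-r_{j-1}$. Then $|U_j-Nr_j|\le N\delta_j+\psi_++\psi_-$. Using \eqref{three} and $\Lambda_{j\pm1}\le2\Lambda_j$, we get
\[
e_j=v_j+n_j+d_j\le C\big(N^2\delta_j^2+\sqrt{\Lambda_je_j}+\Lambda_j\big),
\]
and therefore $e_j\le C(N^2\delta_j^2+\Lambda_j)$.

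\medskip\noindent\emph{Step 5: summation.} By \eqref{easy} and \eqref{one}, $N^2V_j\le\Lambda_j+5e_j$. Set $\delta_0=\delta_k=1$ and recall that $V_j\le1$. Steps 3 and 4 give, for all $j$,
\[
V_j\le C\min\Big(\delta_j^2,\frac w{\theta_N\tau}\Big)+\frac{C\Lambda_j}{N^2}\le C\delta_j\sqrt{\frac w{\theta_N\tau}}+\frac C{Nw\zeta_j\tau}.
\]
Now $\sum_j\delta_j\le4$ and $w\sum_j\zeta_j^{-1}\le C\log N$. Both $w^{3/2}\theta_N^{-1/2}$ and $1/(Nw)$ are of order $N^{-6/11}$, which proves the claim.
\end{proof}

For $\bh\in\R^N$ and $0<\theta<1$ define
\[
\phi(\theta,\bh)=\frac1{N\theta}\log\E\Big(\sum_\sigma e^{K(\sigma)+\bh\cdot\sigma}\Big)^\theta,\qquad P_\theta(\bh)=\min_{\chi(0)\ge\theta}\mathcal P(\chi,\bh).
\]
By \eqref{guerra}, \eqref{onebody} and approximation by atomic measures, $\phi(\theta,\bh)\le P_\theta(\bh)$.

\begin{proposition}\label{lower}
For every $\bh\in\R^N$, $\ \phi(\theta_N,\bh)\ge P_{\theta_N}(\bh)-C\varepsilon_N$.
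\end{proposition}

\begin{proof}
\emph{Blocks.} By gauge symmetry assume $h_i\ge0$. Cut $[0,\log N)$ into $O(N^{1/3}\log N)$ intervals of length at most $N^{-1/3}$, and add the interval $[\log N,\infty)$. Group the sites into blocks according to the interval containing $h_i$. Replace each $h_i$ by the average over its block. This cannot increase $\phi$, which is convex and symmetric in $\bh$. It lowers each $\mathcal P(\chi,\bh)$ by at most $CN^{-2/3}$, by $\Phi''\le1$ and Lemma \ref{pde}(c). So we may assume that $\bh$ is constant on blocks.

\medskip\noindent\emph{The slice.} Let $\chi^\circ$ attain $P_{\theta_N}(\bh)$, and put $\bar m_i=\Phi'_{\chi^\circ}(0,h_i)$. The function $P_{\theta_N}$ is convex, by joint convexity of $\mathcal P$. The differentiable function $\mathcal P(\chi^\circ,\cdot)$ touches it from above at $\bh$. Hence
\begin{equation}\label{subgrad}
N\mathcal P(\chi,\tilde\bh)\ge NP_{\theta_N}(\bh)+\bar m\cdot(\tilde\bh-\bh)\qquad\text{if }\chi(0)\ge\theta_N,\ \tilde\bh\in\R^N .
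\end{equation}
In each block $I$, prescribe a most likely value of $\sum_{i\in I}\sigma_i$ for independent spins with means $\bar m_i$. This event $S_I$ has probability at least $1/(N+1)$, and the prescribed value is within $2$ of $\sum_{i\in I}\bar m_i$. Let $S=\bigcap_IS_I$, fix $\sigma^\circ\in S$, and let $F$ correspond to $W=1_S$. Then
\begin{equation}\label{restrict}
N\phi(\theta_N,\bh)\ge\bh\cdot\sigma^\circ+NF(1,0).
\end{equation}

\noindent\emph{Interpolation.} Fix $0<\epsilon_0<\dots<\epsilon_k\le1/N$. For $t<1$ let
\[
\Psi(t)=\min_{q\in\mathcal Q}\Big\{F(t,q)+\frac{w|q-\epsilon|^2}{4\mu(1-t)}\Big\}.
\]
By \eqref{deriv}, the $q$-gradient of the expression in braces is a positive multiple of $q-\hat q$, where $\hat q=\epsilon+\mu(1-t)r(t,q)$. The point $\hat q$ is interior to $\mathcal Q$. At a minimizer the derivative towards $\hat q$ is nonnegative, so $q=\hat q$. Thus $q$ is interior and $q_k\le\mu+1$. The second-order condition is $\partial_{q_j}r_j\le1/(\mu(1-t))$, so Proposition \ref{overlap} applies with $\tau=1-t$.

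The function $\Psi$ is locally Lipschitz. At almost every $t$, its derivative is the $t$-derivative of the braces at a minimizer, which equals $-\frac\mu4w\sum_jV_j$. Integrating gives $\Psi(1-1/N)\ge\Psi(0)-C\varepsilon_N$. Taking $q=\epsilon$ shows that $\Psi(1-1/N)\le F(1,0)+C/N$. Let $s$ be the vector $r$ at a minimizer for $t=0$. Then
\begin{equation}\label{interp}
F(1,0)\ge F(0,\mu s)+\frac\mu4w\sum_js_j^2-C\varepsilon_N .
\end{equation}

\noindent\emph{Removing the constraint.} Let $\chi=\theta_N\delta_0+w\sum_j\delta_{s_j}$. By Lemma \ref{pde}(d), there is a block-constant $\tilde\bh$ with $\Phi_\chi'(0,\tilde h_i)=\bar m_i$ and $|\tilde h_i-h_i|\le2\mu$. Let $\mathbf P$ now correspond to the weight $e^{\tilde\bh\cdot\sigma}$ at $(t,q)=(0,\mu s)$. Let $e^{-G_I(\by)}$ be the probability of $S_I$ for independent spins in the fields $\by$. Compare with the weight $1_Se^{\tilde\bh\cdot\sigma}$, using the left side of \eqref{compare} and \eqref{onebody}:
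\begin{equation}\label{release}
\tilde\bh\cdot\sigma^\circ+N\Big(F(0,\mu s)+\frac\mu4w\sum_js_j^2\Big)\ge N\mathcal P(\chi,\tilde\bh)-\sum_I\bE G_I(\tilde\bh+\by_k).
\end{equation}

We claim that $\bE G_I\le C\log N$. The vector $u=-\nabla G_I$ is the change in the mean of $\sigma$ caused by conditioning on $S_I$. Jensen's inequality and Hoeffding's lemma, applied to $e^{u\cdot\sigma}$, give $|u|^2\le G_I+|u|^2/2$. So $\sqrt{G_I}$ is $1$-Lipschitz. The coordinates of $\tilde\bh+\by_k$ are independent solutions of \eqref{sde}. By Gronwall's lemma they depend on the Brownian paths in a $\sqrt\mu e^\mu$-Lipschitz way for the Cameron--Martin norm. Hence $\sqrt{G_I}$ has Gaussian concentration with a constant depending only on $\mu$.

Under $\mathbf P$ the spins are independent with means $\bar m_i$, so $\bE e^{-G_I}\ge1/(N+1)$. It follows that $G_I\le\log(2N+2)$ with probability at least $1/(2N+2)$. Concentration now gives $\bE\sqrt{G_I}\le C\sqrt{\log N}$ and $\Var\sqrt{G_I}\le C$, which proves the claim.

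Combine \eqref{subgrad}--\eqref{release}. The remaining term $(\bh-\tilde\bh)\cdot(\sigma^\circ-\bar m)$ is at least $-4\mu$ times the number of blocks. The errors due to the blocks total $O(N^{1/3}\log^2N)=o(N\varepsilon_N)$.
\end{proof}

\subsection{Proofs of Theorems \ref{fixed} and \ref{main}}

\begin{proof}[Proof of Theorem \ref{fixed}]
In this proof $L,p,A,\bar\chi,\bar x,\bar h$ refer to $\rho_N$. By continuity we may assume $\theta>0$.

\medskip\noindent\emph{Lower bound.} Let $\bh=\bar h\xi$ and $P_0=\mathcal P(\bar\chi,\bh)=p+\nu\bar x^2/2$. The measures with $\chi(0)\ge\theta$ are those of the form $\theta\delta_0+(1-\theta)\tilde\chi$. Convexity and the nonnegativity of \eqref{direction} give $P_\theta(\bh)\ge P_0+\theta A$. The choice $\tilde\chi=\bar\chi$ and Lemma \ref{pde}(a) give $P_\theta(\bh)\le P_0+\theta A+C\theta^2$.

For a convex Lipschitz function $f$ of a Gaussian vector, $\theta\mapsto\theta^{-1}\log\E e^{\theta f}$ is convex \cite[Theorem 1]{Chen23}. So $\psi(\theta)=\phi(\theta,\bh)-P_0-\theta A$ is convex. We have $\psi(\theta_N)\ge-C\varepsilon_N$ by Proposition \ref{lower}, and $\psi(2\theta_N)\le C\theta_N^2\le C\varepsilon_N$. Therefore $\psi\ge-C\varepsilon_N$ on $(0,\theta_N]$. Finally, $m_N^2\ge2\bar xm_N-\bar x^2$ gives
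\[
\frac1{N\theta}\log\E_\bz Z_N^\theta\ge\phi(\theta,\bh)-\frac{\nu\bar x^2}2\ge p+\theta A-C\varepsilon_N .
\]

\noindent\emph{Upper bound.} Since $K$ is even and $\lambda\ge0$, the configurations with $m_N\in[0,B]$ carry at least half of $Z_N$. Let $\mathcal X=\{\bar x\}\cup([0,B]\cap N^{-1}\mathbb Z)$. Completing the square gives $Z_N\le C\sum_\sigma W(\sigma)e^{K(\sigma)}$, where
\[
W=\sum_{x\in\mathcal X}W_x,\qquad W_x(\sigma)=\exp\big(-N\nu x^2/2+(\nu x+\lambda)\,\xi\cdot\sigma\big).
\]
Take $\chi=\theta\delta_0+(1-\theta)\tilde\chi$, with $\tilde\chi$ finitely supported and $\|\tilde\chi-\bar\chi\|\le1/N$. Apply \eqref{guerra} to $W$ with the parameters of $\chi$, so that $\zeta_0=\theta$. Let $Y_j$ and $Y_j^x$ be the recursions for $W$ and $W_x$ at $t=0$.

Subadditivity of powers smaller than one gives, by downward induction,
\[
e^{\zeta_{j+1}Y_j}\le\sum_xe^{\zeta_{j+1}Y_j^x}.
\]
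Using this at the root would cost $\log N/(N\theta)$, which is too much. Instead let $\eta=N^{-1/3}$ and stop at the level $J$ with $\zeta_J\le\eta<\zeta_{J+1}$. There $e^{\eta Y_J}\le\sum_xe^{\eta Y_J^x}$.

Let $\mathbf P$ correspond to $W_{\bar x}$, and put $D_x=Y_J^x-Y_J^{\bar x}$. By \eqref{compare} and \eqref{onebody},
\[
Y_{-1}-Y_{-1}^{\bar x}\le\frac1\eta\log\sum_x\bE e^{\eta D_x},\qquad\bE D_x\le N\big(L(\chi,x)-L(\chi,\bar x)\big).
\]
Up to a constant, $D_x$ is a sum of independent terms bounded by $\nu|x-\bar x||\xi_i|$. Hoeffding's lemma therefore yields
\[
\frac1{N\theta}\log\E_\bz Z_N^\theta\le\max_{x\in\mathcal X}\big\{L(\chi,x)+C\eta(x-\bar x)^2\big\}+\frac{C\log N}{N\eta}.
\]
By Lemmas \ref{pde}(a) and \ref{saddle},
\[
L(\chi,x)\le p+\theta A-c(x-\bar x)^4+C\theta|x-\bar x|+C\theta^2+C/N .
\]
Maximizing over $x$ gives the upper bound $p+\theta A+C(\theta^{4/3}+N^{-2/3}\log N)$.
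\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $B$ so that $P_\xi$ satisfies both conditions defining $\mathcal R_B$ strictly. Part (i) is in Lemma \ref{saddle}. Almost surely, $\rho_N\to P_\xi$ in $W_1$ and $\rho_N\in\mathcal R_B$ for large $N$.

\medskip\noindent\emph{Fluctuations of the noise.} Fix such a signal and put $T_N=\sqrt N(p_N-p(\rho_N))$. Since $\sqrt N\varepsilon_N\to0$, Theorem \ref{fixed} with $\theta=0$ and $\theta=u/\sqrt N$ gives
\[
\E_\bz T_N\to0,\qquad\log\E_\bz e^{uT_N}\to u^2A(P_\xi)\quad(u>0).
\]
The variable $T_N$ is $\sqrt{\mu/2}$-Lipschitz in $\bz$, so it is uniformly sub-Gaussian. Every subsequential limit has an entire moment generating function that equals $e^{u^2A(P_\xi)}$ for $u>0$. Hence $T_N\to\mathcal N(0,2A(P_\xi))$ in law, conditionally on almost every signal.

\medskip\noindent\emph{Fluctuations of the signal.} Let $(\chi_N,x_N)$ be the saddle point for $\rho_N$. Put $\mathbb G_N=\sqrt N(\rho_N-P_\xi)$ and $f_{\chi,x}(\xi)=\Phi_\chi(0,(\nu x+\lambda)\xi)-\Phi_\chi(0,0)$. The saddle point inequalities give
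\[
\mathbb G_N(f_{\chi_N,\bar x})\le\sqrt N\big(p(\rho_N)-p\big)\le\mathbb G_N(f_{\bar\chi,x_N}).
\]
For $x\in[0,B]$ we have $f_{\chi,x}(\xi)=\int_0^\infty(|\xi|-r)_+f''_{\chi,x}(r)dr$, where $f''_{\chi,x}\ge0$ has integral at most $\nu B+\lambda$. The functions $(|\xi|-r)_+$ form a VC class with the square-integrable envelope $|\xi|$. Its closed convex hull is therefore Donsker \cite[Sections 2.6 and 2.10]{VW}.

By Lemma \ref{saddle}, both $f_{\chi_N,\bar x}$ and $f_{\bar\chi,x_N}$ converge to $f_{\bar\chi,\bar x}$ in $L^2(P_\xi)$. Asymptotic equicontinuity shows that $\sqrt N(p(\rho_N)-p)-\mathbb G_N(f_{\bar\chi,\bar x})\to0$ in probability.

Conditioning on the signal in the characteristic function, we find that $\sqrt N(p_N-p)$ has a centered Gaussian limit with variance
\[
2A(P_\xi)+\Var\Phi_{\bar\chi}(0,\bar h\xi_1).
\]
Since $\Phi_{\bar\chi}(0,y)=\E\Phi_{\bar\chi}(q_*,y+\sqrt{\mu q_*}g)$, this is $\varsigma^2$ by the law of total variance. By Lemma \ref{saddle} it is positive exactly when $\bar h>0$. This proves (ii).

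\medskip\noindent\emph{Second moment.} Let $b=\E|\xi_1|$. Define $\tilde p_N$ by replacing $m_N^2$ with $m_N^2-(|m_N|-b)_+^2$, a $2b$-Lipschitz function of $m_N$. Then $0\le p_N-\tilde p_N\le\frac\nu2(\frac1N\sum_i|\xi_i|-b)^2$. The fourth moment assumption gives $N\E(p_N-\tilde p_N)^2\to0$.

The variable $\sqrt N(\tilde p_N-\E_\bz\tilde p_N)$ is uniformly sub-Gaussian. Next, $\sqrt N(\E_\bz\tilde p_N-\E\tilde p_N)=N^{-1/2}\sum_iD_i$, with martingale differences satisfying $|D_i|\le(\nu b+\lambda)(|\xi_i|+b)$. Split each $D_i$ according to whether $|\xi_i|\le R$, and recenter conditionally. One part of the sum is uniformly sub-Gaussian by Azuma's inequality. The $L^2$ norm of the other tends to zero as $R\to\infty$, uniformly in $N$.

Thus $N(p_N-\E p_N)^2$ is uniformly integrable. By (ii), the numbers $\sqrt N(\E p_N-p)$ are bounded. Their limit points vanish because the limit law is centered. Part (iii) follows.
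\end{proof}

\subsection{Proof of Theorem \ref{glass}}

Let $\chi_0$ be the Parisi measure at zero field, and let $\kappa=\Phi''_{\chi_0}(0,0)$. It\^o's formula for $\Phi''_{\chi_0}(s,X_s)$ gives $\kappa=1-\int\gamma_{\chi_0}(s,0)\chi_0(ds)$. As in Lemma \ref{saddle}, $\gamma_{\chi_0}(s,0)=s$ on the support, so $\kappa=1-\int s\,\chi_0(ds)$. For $\mu\le1$ it is classical that $\chi_0=\delta_0$, so $\kappa=1$. For $\mu>1$ we use two results.
\begin{itemize}
\item Lopatto \cite{Lop} proved that $\kappa=1/\sqrt\mu$ (see also \cite{Pei}).
\item Aronow and Lopatto \cite{AL2} identified the limiting overlap array of the zero-field SK model. Under the disorder-averaged Gibbs measure, $(\sigma^l\cdot\sigma^{l'}/N)_{l\ne l'}$ converges in law to the overlap array of the Ruelle cascade of $\chi_0$, with an independent uniform sign attached to each replica.
\end{itemize}
The hypothesis of the theorem thus reads $\nu a\kappa<1$.

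By gauge symmetry we may assume that $P_\xi$ is symmetric. Let $\langle\cdot\rangle$ be the zero-field SK Gibbs measure and $\ell(h)=\log\langle e^{h\xi\cdot\sigma}\rangle$. This function is even and convex, and
\begin{equation}\label{HS}
1\le\frac{Z_N}{Z_N^{SK}}=\sqrt{\frac N{2\pi\nu}}\int_\R e^{\ell(h)-Nh^2/2\nu}\,dh .
\end{equation}
Let $\ell_G$ be the same function with $\xi$ replaced by $G\sim\mathcal N(0,aI_N)$.

\medskip\noindent\emph{Variance for a Gaussian signal.} Sample $\sigma$ from the SK model in the field $hG$. Lemma \ref{BL}(a) gives $\Var(G\cdot\sigma\mid\sigma)\le aN$, and the conditional mean is constant by gauge symmetry. Since $\ell_G'(h)=\E[G\cdot\sigma\mid\bz,G]$, we get $\Var\ell_G'(h)\le aN$. Integrating in $h$ gives
\begin{equation}\label{varG}
\Var\ell_G(h)\le aNh^2 .
\end{equation}

\noindent\emph{Mean for a Gaussian signal.} The function $\E\ell_G$ is concave in $v=ah^2$. This is a case of \cite{CHI}, and we include the short proof. Let $M$ and $\Sigma$ be the Gibbs mean and covariance. The second $v$-derivative is $\E M^T\Sigma M-\frac12\E\|\Sigma\|^2$. Given two replicas, $(\sigma-\tilde\sigma)\cdot M$ has mean zero, because a gauge transformation exchanges them. Rule \eqref{rule} with $\beta=2$ gives $2\E M^T\Sigma M\le\E\|\Sigma\|^2$, as required.

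We next claim that, for each fixed $y>0$,
\begin{equation}\label{micro}
\limsup_N\E\ell_G(y/\sqrt N)\le a\kappa y^2/2+y\sqrt a .
\end{equation}
For $\mu\le1$ this is Jensen's inequality. For $\mu>1$, we use that $\E\ell_G(y/\sqrt N)$ is a continuous function of the law of the overlap array \cite[Theorem 1.3]{Pan}. Its limit is $\E\log\frac12(e^{T_+}+e^{T_-})$, where
\[
T_\pm=\log\int e^{\pm y\sqrt a\,g(\alpha)}\mathfrak R(d\alpha)+\frac{ay^2}2(1-\max\operatorname{supp}\chi_0).
\]
Here $\mathfrak R$ is the cascade, and $g(\alpha)$ is the Gaussian field whose covariance is its overlap. The cascade recursion with a linear terminal condition gives $\E T_\pm=a\kappa y^2/2$. Given $\mathfrak R$, the variables $T_\pm$ have equal means and variances at most $ay^2$. So $\E\max(T_+,T_-)\le\E T_++y\sqrt a$, which is \eqref{micro}.

Fix $\epsilon>0$. By concavity and \eqref{micro}, for $y$ large and then $N$ large,
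\begin{equation}\label{meanG}
\E\ell_G(h)\le(a\kappa+\epsilon)Nh^2/2\qquad\text{for all }h\ge y/\sqrt N .
\end{equation}

\noindent\emph{General signal.} The second and third derivatives of a log partition function in a single field are bounded. Lindeberg's replacement argument therefore gives, for each $\bz$,
\[
|\E_\xi\ell(h)-\E_G\ell_G(h)|\le CN\,\E\big[\min(h^2\xi_1^2,|h\xi_1|^3)+|hG_1|^3\big].
\]
This is at most $\epsilon Nh^2/2$ for $0\le h\le\delta$, with $\delta>0$ independent of $N$. The Efron--Stein inequality gives $\Var_\xi\ell(h)\le aNh^2$. Together with \eqref{varG}, \eqref{meanG} and Chebyshev's inequality, this yields
\[
\mathbb P\big(\ell(h)>(a\kappa+4\epsilon)Nh^2/2\big)\le\frac{8a}{\epsilon^2Nh^2},\qquad y/\sqrt N\le h\le\delta .
\]
The sum of these bounds over the grid $h\in(1+\epsilon)^{\mathbb Z}$ is $O_\epsilon(y^{-2})$.

Now consider the grid points $h>\delta$. Those above a large constant are handled simultaneously by $\ell(h)\le h\sum_i|\xi_i|$. For each of the finitely many others, the Parisi formula with i.i.d.\ fields and Lemma \ref{pde}(b) show that the limit in probability of $\ell(h)/N$ is at most
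\[
\E\Phi_{\chi_0}(0,h\xi_1)-\Phi_{\chi_0}(0,0)\le a\kappa h^2/2 .
\]
Since $\ell$ increases with $|h|$, with probability $1-O_\epsilon(y^{-2})-o(1)$ we have
\[
\ell(h)\le\tfrac12(1+\epsilon)^2(a\kappa+4\epsilon)(y^2+Nh^2)\qquad\text{for all }h\in\R .
\]
Choose $\epsilon$ with $\nu(1+\epsilon)^2(a\kappa+4\epsilon)<1$. On this event, \eqref{HS} is bounded independently of $N$. Letting $y\to\infty$ proves tightness. \qed

\section{Phase Diagram}

If $\lambda>0$ then $\bar h>0$. Let $\lambda=0$. Then $\bar x=0$ exactly when $(\chi_0,0)$ is the saddle point. By concavity, this means that the right derivative of $v\mapsto L(\chi_0,\sqrt v/\nu;P_\xi)$ at $0$ is nonpositive. That derivative is $(a\kappa-1/\nu)/2$. With the value of $\kappa$ from Section 4.4,
\[
\bar x>0\quad\Longleftrightarrow\quad\nu a>\max(1,\sqrt\mu).
\]
For a constant signal this boundary is due to Pei \cite{Pei}, and to Dey and Kang \cite{DK} when $\mu\le1$.

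Above the boundary, $\log Z_N-Np$ is asymptotically Gaussian at scale $\sqrt N$, whatever the structure of $\bar\chi$. As an example, take $P_\xi=\mathcal N(0,a)$ and $\nu=\mu$, with $a\ge1$ and $\mu a>1$. By \cite{CCM} the model is then replica symmetric with $q_*=1-1/(\mu a)$, and
\[
\varsigma^2=\Var\log\cosh\Big(g\sqrt{\mu q_*+\mu^2a\bar x^2}\Big)-\frac{\mu q_*^2}2 .
\]

Below the boundary, Theorem \ref{glass} transfers every limit theorem for $\log Z_N^{SK}$ at a diverging scale. For $\mu>1$, the preprint \cite{OAI} shows that $N^{-1/6}(\log Z_N^{SK}-\E\log Z_N^{SK})$ has a nondegenerate limit law. Hence $N^{-1/6}(\log Z_N-\E\log Z_N^{SK})$ has the same limit whenever $\nu a<\sqrt\mu$.

\section{Conclusions and Outlooks}

The variational formula of \cite{CCM} is the value of a unique saddle point, and it is the correct centering for the pressure at scale $N^{-1/2}$. The same saddle point determines the variance, through the smallest overlap in the support of the Parisi measure.

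On the boundary $\lambda=0$, $\nu a=\max(1,\sqrt\mu)$, we prove that $p_N-p$ is $o(N^{-1/2})$ in probability but do not find its true order. We do not expect the exponent $6/11$ to be optimal. Finally, Step 2 of Proposition \ref{overlap} uses that two configurations in a slice can be exchanged by a symmetry. This fails for larger alphabets, so the general priors of \cite{GKKZ,CI} would need a further argument.

\end{document}
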